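# Regularity of Optimal POMDP Policies: Forgetting Meets Branching at Dimension One

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a finite-state controller from a POMDP planner is guaranteed to terminate when the planner's policy is regular. We ask when optimal discounted policies have this property. For a single instance the question is undecidable. For typical instances we show that it is governed by the *filter dimension* $D$, which compares the rate at which observations branch with the rate at which the belief forgets the past.

If $D<1$, then outside a closed set of rewards of Hausdorff codimension at least $1-D$, every optimal policy is a finite-state controller and the POMDP can be solved exactly. This holds for discount factors below $1/2$, and for every discount factor once rewards may also depend on a cyclic counter whose length depends only on the discount factor. The codimension is optimal, and the conclusion fails at $D=1$. Without observations no counter is needed: almost every unobservable MDP has an ultimately periodic optimal plan. With two observations, there is an open set of POMDPs in which almost every instance requires infinite memory.

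## 1 Introduction

An optimal policy of a discounted Partially Observable Markov Decision Process (POMDP) is a function of the belief, which ranges over a continuum. Sometimes this function collapses to a finite-state controller (FSC), and the policy is called *regular*. The value can then be computed by linear algebra, and the policy can be model-checked and executed in constant time per step. Sondik [22] identified the phenomenon in 1978 through his finitely transient policies. His condition is a property of the policy, so it does not say which models have a regular solution.

The question has become relevant to formal synthesis. The framework CPLUS of Chakraborty, Majumdar, Mathew, Mukherjee and Raskin [3] turns a safety objective into a discounted one. It learns an FSC from the answers of a planner and submits it to a model checker. Its completeness theorem assumes that the planner follows a regular policy. Near-optimal FSCs always exist, but this does not justify the assumption: a planner tries to return an optimal action, and the optimal action may depend on the entire history.

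In this work, we study when the assumption typically holds. We fix the dynamics and an arbitrary reward, and add a *price* for each observation-action pair. A window of the last $n$ actions and observations confines the belief to a set of some diameter. The filter dimension $D$ is the critical exponent $t$ at which the sum of the $t$-th powers of these diameters, over the windows of any one policy, begins to decay exponentially. It depends only on the dynamics. Our results are as follows.

- **Below dimension one, regularity is typical** (Theorem 1). If $D<1$, all optimal policies are regular outside a closed set of prices of codimension at least $1-D$. If $D$ is merely finite, the optimal action is typically determined by a window whose length has an exponential tail. The theorem assumes that observations do not recur too quickly, which a cyclic counter always ensures.
- **Almost every unobservable MDP has an ultimately periodic optimal plan** (Theorem 2). No counter is needed here. Typical regularity extends to models in which every observation but one resets the belief (Corollary 1).
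- **These statements are sharp** (Theorem 3). The bound $1-D$ is attained, and regularity can fail for a set of prices of positive measure when $D=1$. With two observations it fails almost everywhere in an open set of models.

The main difficulty is that the reachable beliefs depend on the optimal policy, which depends on the prices. A union bound over all windows pays for every sequence of actions, and works only if forgetting outpaces the branching of actions and observations together. We show that the actions contribute nothing to the exponent. A long window that leaves the optimal action undetermined reveals linearly many bits about the prices. Universal coding implies that a stationary process reveals only sublinearly many. Undetermined windows are therefore sparse along every history.

**Related Works.** The closest work is Sondik's [22], together with the plan graphs of [13] and the policy iteration algorithm of [11]. Filter stability yields *approximately* optimal window policies [10,14]. The loss caused by bounded memory is studied in [15], and approximate finite-memory optimality for average rewards in [4]. Our concern is exact optimality, for which we know of no earlier general almost-everywhere theorem. The exact threshold problem is undecidable even without observations [16].

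When actions do not affect the dynamics, our question is about cut-points of probabilistic automata. Our running example and its counting argument come from Rabin [20]. Our undecidability proof uses Turakainen's embedding [23].

Almost sure periodicity is known for several families of piecewise contractions with prescribed partitions [5,9,19]. Our last step, a union bound over few itineraries, follows that literature. In our setting the partition is defined by an unknown, non-smooth value function, and the work lies in bounding the number of itineraries. In ergodic optimization, typical periodicity was conjectured by Hunt and Ott [12] and proved in infinite-dimensional spaces of potentials [2,6]. Our perturbations have finitely many parameters. Breaking ties by random weights is the idea of the isolation lemma [18].

Auxiliary proofs are collected in the Appendix.

## 2 Preliminaries

Beliefs are probability row vectors, and $\mathbf 1$ is the all-ones column vector. We write $H$ for entropy and $\mathrm{KL}$ for relative entropy, and refer to [7] for their basic properties. The letter $C$ denotes constants that may change from line to line.

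**Definition 1 (POMDP).** A POMDP $\mathcal P$ consists of:

- finite sets $S,A,Z$ of states, actions and observations;
- nonnegative $S\times S$ matrices $M_{a,z}$ with $\sum_z M_{a,z}\mathbf 1\le \mathbf 1$;
- reward vectors $r_a\in\mathbb R^S$;
- an initial belief $b_0$ and an initial observation $z_0$.

It is *unobservable* if $|Z|=1$.

The entry $M_{a,z}(s,s')$ is the probability that action $a$ in state $s$ leads to $s'$ and emits $z$. With the remaining probability the process terminates. Entering an observable sink, such as the bad states of [3], can be modelled as termination.

A *parameter* is a pair $\theta=(\lambda,c)$ consisting of a discount factor $\lambda<1$ and *prices* $c\in\mathbb R^{Z\times A}$. Playing $a$ in state $s$ with current observation $z$ earns $r_a(s)+c(z,a)$. The reward functions of [3] are thus our prices.

Histories are words over $\Sigma=A\times Z$. For $w=(a_1,z_1)\cdots(a_n,z_n)$, let $w_{<i}$ be its prefix of length $i-1$, and let $M_w=M_{a_1,z_1}\cdots M_{a_n,z_n}$. If $bM_w\neq0$, the updated belief is $b\cdot w=bM_w/(bM_w\mathbf 1)$.

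**Definition 2 (Policy).** A policy is a map $\sigma:\Sigma^*\to A$. We write $W_n(\sigma)$ for the set of words of length $n$ with $a_i=\sigma(w_{<i})$ for all $i$. An FSC is a finite Mealy machine from observations to actions. A policy is *regular* if it agrees with an FSC on all of its histories of positive probability.

The optimal discounted values satisfy $V_\theta(z,b)=\max_a Q_\theta(z,b,a)$, where

$$Q_\theta(z,b,a)=b\,r_a+c(z,a)+\lambda\sum_{z'}(bM_{a,z'}\mathbf 1)\,V_\theta\big(z',b\cdot(a,z')\big).$$

An action attaining the maximum is *optimal at* $(z,b)$. A policy is optimal exactly when it plays optimal actions on all of its histories of positive probability.

Both $V$ and $Q$ are jointly continuous in the belief and the numerical data. They are suprema of linear functions of $b$ whose coefficients are bounded by $K=(\|r\|_\infty+\|c\|_\infty)/(1-\lambda)$. Hence they are bounded by $K$ and are $K$-Lipschitz in $b$ for the $\ell_1$ norm.

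Let $B(w)=\{b\cdot w: bM_w\ne0\}$. This is the convex hull of the normalized nonzero rows of $M_w$, so it is compact. Note that $B(uv)\subseteq B(v)$. Let $\Delta(w)$ be the $\ell_1$ diameter of $B(w)$, with $\Delta(w)=0$ if $M_w=0$.

**Definition 3 (Filter dimension).** The POMDP is *forgetful*, with rate $\gamma\in(0,1)$, if $\Delta(w)\le C\gamma^{|w|}$ for all $w$. Its *filter dimension* $D$ is the infimum of the $t>0$ for which there are $C$ and $\beta<1$ such that

$$\sum_{w\in W_n(\sigma)}\Delta(w)^t\le C\beta^n\qquad\text{for all }n\text{ and all policies }\sigma. \tag{1}$$

Since $\Delta\le 2$, condition (1) holds for every $t>D$. A POMDP is forgetful if and only if $D<\infty$, and then $D\le\log|Z|/\log(1/\gamma)$.

**Example 1.** Let $S=A=Z=\{0,1\}$ and $0<\tau\le1/2$. Each observation is a fair coin. The state is kept with probability $\tau$ and is otherwise overwritten by the observation. Action $1$ earns $1$ in state $1$, and all other rewards are $0$. The probability $x$ of state $1$ evolves by $x\mapsto\tau x+(1-\tau)z$. Thus $\Delta(w)=2\tau^{|w|}$ and $D=\log2/\log(1/\tau)$.

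Fast mixing and accurate sensing both give a small dimension.

**Lemma 1.** *Suppose $M_{a,z}=P_aE_{a,z}$, where every $P_a$ is positive and every $E_{a,z}$ is diagonal. Then $\mathcal P$ is forgetful and $D\le\log|Z|/\log(1/\tau)$, where $\tau<1$ bounds the Birkhoff contraction coefficients of the $P_a$. If, moreover, $Z=S$ and the sensor reports the state correctly with probability at least $1-\varepsilon$, then $D\to0$ as $\varepsilon\to0$ with the $P_a$ fixed.*

## 3 The Regularity Problem

> **Problem 1 (Regularity).**
> **Input:** A POMDP and a parameter, with rational data.
> **Output:** An optimal FSC if there is one, and None otherwise.

**Proposition 1.** *For every rational $\lambda\in(0,1)$, it is undecidable whether an optimal FSC exists. This holds even for unobservable POMDPs with positive transition matrices, for which $D=0$.*

We therefore look for a certificate of regularity that exists for most parameters.

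For a nonempty word $w$ with last observation $z$, let $\mathrm{Opt}_\theta(w)$ be the set of actions that are optimal at $(z,b)$ for some $b\in B(w)$. For the empty word, let this set be $A$. We use two properties:

- **(O1)** $\mathrm{Opt}_\theta(uv)\subseteq\mathrm{Opt}_\theta(v)$.
- **(O2)** For each $w$, we have $\mathrm{Opt}_{\theta'}(w)\subseteq\mathrm{Opt}_\theta(w)$ for all $\theta'$ near $\theta$.

The first follows from $B(uv)\subseteq B(v)$. The second follows from continuity of $Q$ and compactness of $B(w)$, and it remains true when $r$ varies as well.

**Definition 4 (Locking).** At a parameter $\theta$, a word $w$ is *admissible* if $M_w\ne0$ and $a_i\in\mathrm{Opt}_\theta(w_{<i})$ for all $i$. It is *ambiguous* if $|\mathrm{Opt}_\theta(w)|\ge2$. The parameter is *locked* if, for some $L\ge1$, no admissible word of length $L$ is ambiguous.

Every positive-probability history of an optimal policy, from any initial belief, is admissible. By (O1), factors of admissible words are admissible.

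**Lemma 2.** *The locked parameters form an open set. If $\theta$ is locked with length $L$, then:*

1. *There is a map $\varphi:\Sigma^L\to A$ such that, from every initial belief and after the first $L$ steps, every optimal policy almost surely plays $\varphi$ of the last $L$ letters. Every optimal policy is regular, and $V_\theta(z,\cdot)$ is the maximum of finitely many linear functions.*
2. *There is $\zeta>0$ such that every policy from $b_0$ that only plays actions with $Q_\theta\ge V_\theta-\zeta$ is optimal.*

*Moreover, there is an algorithm that halts on exactly the locked rational instances. It returns an optimal FSC and the exact value, which is rational.*

## 4 Regularity for Almost Every Price

We say that $\mathcal P$ has *rare returns* at $\lambda$ if there is $\rho<1$ with the following property. From any belief in $B((a,z))$ and under any policy, the expected discounted number of later occurrences of $z$ is at most $\rho$.

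This always holds for $\lambda<1/2$. For any other $\lambda$, it can be arranged by adding a visible counter modulo $k$ with $\lambda^k<1/2$, since then $\rho\le\lambda^k/(1-\lambda^k)<1$. For the value $\lambda=0.95$ used in [3], $k=14$ suffices. The counter affects neither the original dynamics nor $D$. Its only role is to let prices depend on time modulo $k$.

**Theorem 1.** *Let $\mathcal P$ be forgetful with rate $\gamma$ and have rare returns at $\lambda$. Let $d=|Z||A|$.*

1. *If $D<1$, the prices $c\in\mathbb R^d$ for which $(\lambda,c)$ is not locked form a closed set of Hausdorff dimension at most $d-1+D$. In particular, almost every price vector is locked.*
2. *Whatever the value of $D$, for almost every $c$ and every $\gamma'>\gamma$ there is $C$ with the following property. Under any optimal policy and at any time, the probability that the last $n$ letters form an ambiguous word is at most $C(\gamma')^n$.*

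For the proof, fix $\lambda$, a compact cube $\Theta\subset\mathbb R^d$ and $t\in(0,1]$. Fix also a finite Borel measure $m$ on $\Theta$ such that

$$m(\text{any cube of side }\delta)\le C\delta^{d-1+t}. \tag{2}$$

Lebesgue measure satisfies (2) with $t=1$. Let $T(w)$ be the closed set of $c\in\Theta$ at which $w$ is ambiguous.

**Lemma 3.** *We have $m(T(w))\le C\Delta(w)^t$ for every nonempty word $w$.*

*Proof.* We may assume $M_w\ne0$. Let $z$ be the last observation of $w$, and fix $b\in B(w)$. For $a\ne a'$, put
$$G(c)=Q_c(z,b,a)-Q_c(z,b,a').$$
If $a,a'\in\mathrm{Opt}_c(w)$, the Lipschitz bound gives $|G(c)|\le2K\Delta(w)$.

Increase $c(z,a)$ by $x>0$. Then $Q_c(z,b,a)$ increases by at least $x$. A policy that starts with $a'$ collects this price only when $z$ recurs, so $Q_c(z,b,a')$ increases by at most $\rho x$. Hence $G$ increases at rate at least $1-\rho$ in this coordinate. It is also $2/(1-\lambda)$-Lipschitz in the maximum norm.

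For $0<\delta\le1$, the set $\{|G|\le\delta\}$ therefore meets a bounded number of cubes in each column of the $\delta$-grid in that direction. Its intersection with $\Theta$ is covered by $C\delta^{1-d}$ cubes, and has measure at most $C\delta^t$. The bound extends to $\delta=0$ by taking a limit, and to $\delta>1$ because $m$ is finite. Sum over the pairs $a\neq a'$. ∎

The next lemma is what removes the branching of actions. Its exceptional set does not depend on the distributions $p_n$, so these may be chosen after the parameter is known.

**Lemma 4.** *Let $m$ be any finite measure on a parameter space, let $q_n$ be distributions on finite sets $X_n$, and let $\beta\in(0,1)$. Suppose that each $x\in X_n$ is assigned a set $T(x)$ of measure at most $C\beta^n$. Then, for $m$-almost every $\theta$, every sequence of distributions $p_n$ with $\mathrm{KL}(p_n\|q_n)=o(n)$ satisfies*
$$p_n\{x:\theta\in T(x)\}\to0 .$$

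*Proof.* Let $E_n=\{x\in X_n:\theta\in T(x)\}$. By Fubini's theorem, $\int q_n(E_n)\,dm\le C\beta^n$. So $\sum_n\beta^{-n/2}q_n(E_n)$ is finite almost everywhere, and there $q_n(E_n)\le\beta^{n/2}$ for large $n$. The data processing inequality gives
$$p_n(E_n)\log\frac1{q_n(E_n)}\le\mathrm{KL}(p_n\|q_n)+\log2 .$$
The logarithm on the left grows at least linearly, while the right side is $o(n)$. ∎

For a stationary measure $\mu$ on $\Sigma^{\mathbb Z}$, let $\mu_n$ be the law of $n$ consecutive letters. Let $h(\mu)=\lim H(\mu_n)/n$ be its entropy rate. We need the classical existence of universal codes [8].

**Lemma 5.** *There are distributions $\nu_n$ on $\Sigma^n$ such that every stationary $\mu$ satisfies*
$$-\sum_w\mu_n(w)\log\nu_n(w)=n\,h(\mu)+o(n).$$
*In particular, $\mathrm{KL}(\mu_n\|\nu_n)=o(n)$.*

Together, these lemmas show that near a typical price vector, all admissible words are generated by subexponentially many policies.

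**Lemma 6.** *For $m$-almost every $c$ and every $\varepsilon>0$, there is a neighbourhood $U$ of $c$ with the following property. For all large $n$, there is a set $\Pi_n$ of at most $e^{\varepsilon n}$ policies such that every word of length $n$ that is admissible at some $c'\in U$ lies in $\bigcup_{\sigma\in\Pi_n}W_n(\sigma)$.*

*Proof.* By Lemma 3 and forgetfulness, $m(T(w))\le C\gamma^{t|w|}$. Lemmas 4 and 5 then show that, for almost every $c$,

$$\mu_k\{w\in\Sigma^k: w\text{ is ambiguous at }c\}\xrightarrow[k\to\infty]{}0\qquad\text{for every stationary }\mu. \tag{3}$$

Fix such a $c$, and let $\eta>0$. We claim that, for some $k$, every word $w$ has at most $\eta|w|$ occurrences of ambiguous factors of length $k$.

Let $E_k\subseteq\Sigma^{\mathbb Z}$ be the set of sequences whose factor of length $k$ ending at position $0$ is ambiguous at $c$. These sets are clopen, and they decrease with $k$ by (O1). Suppose the claim fails. For each $k$, repeating an offending word periodically, with a uniformly random shift, gives a stationary measure $\mu^{(k)}$ with $\mu^{(k)}(E_k)\ge\eta$. A weak limit point $\mu$ is stationary and satisfies $\mu(E_j)\ge\eta$ for every $j$. This contradicts (3).

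Take $k$ as in the claim. By (O2), there is a neighbourhood $U$ in which $\mathrm{Opt}_{c'}(u)\subseteq\mathrm{Opt}_c(u)$ for all $u\in\Sigma^k$. Choose $\varphi:\Sigma^k\to A$ with $\varphi(u)\in\mathrm{Opt}_c(u)$ whenever this set is nonempty.

Let $w\in\Sigma^n$ be admissible at $c'\in U$. Let $i>k$, and let $u$ be the factor of length $k$ preceding position $i$. Then
$$a_i\in\mathrm{Opt}_{c'}(w_{<i})\subseteq\mathrm{Opt}_{c'}(u)\subseteq\mathrm{Opt}_c(u).$$
So $a_i=\varphi(u)$ unless $u$ is ambiguous at $c$.

Let $\Pi_n$ consist of the policies that play prescribed actions at no more than $k+\eta n$ prescribed times in $\{1,\dots,n\}$, including the first $k$, and follow $\varphi$ at all other times. These policies cover all the words in question. Their number is at most $\sum_{j\le k+\eta n}\binom nj|A|^j$. If $\eta$ is small enough, this is at most $e^{\varepsilon n}$ for large $n$. ∎

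*Proof (of Theorem 1).* For part 1, let $N$ be the set of unlocked prices, which is closed by Lemma 2. Fix $t\in(D,1]$, and let $\beta$ be as in (1).

Suppose that $N\cap\Theta$ has positive $(d-1+t)$-dimensional Hausdorff measure for some cube $\Theta$. By Frostman's lemma [17, Theorem 8.8], it carries a nonzero finite measure $m$ satisfying (2). Choose $\varepsilon$ with $e^\varepsilon\beta<1$, and let $U$ be a neighbourhood given by Lemma 6.

Every point of $N\cap U$ has an ambiguous admissible word of each length $n$. By Lemma 3 and (1),
$$m(N\cap U)\le\sum_{\sigma\in\Pi_n}\ \sum_{w\in W_n(\sigma)}m(T(w))\le Ce^{\varepsilon n}\beta^n\longrightarrow0 .$$
Countably many such neighbourhoods cover $m$-almost every point. Hence $m(N)=0$, a contradiction. Letting $t$ decrease to $D$ proves part 1.

For part 2, let $m$ be Lebesgue measure on $\Theta$. Write $\|M_w\|$ for the sum of the entries of $M_w$. Let $\pi_n(c)$ be the sum of $\|M_w\|$ over the words of length $n$ that are admissible and ambiguous at $c$.

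Given any past, the next $n$ letters equal $w$ with probability at most $\|M_w\|$. Optimal policies produce only admissible factors. Hence $\pi_n(c)$ bounds the probability in the statement.

Every policy satisfies $\sum_{w\in W_n(\sigma)}\|M_w\|\le|S|$. Lemmas 3 and 6 therefore give
$$\int_U\pi_n\,dm\le Ce^{\varepsilon n}\gamma^n .$$
If $e^\varepsilon\gamma<\gamma'$, then $\sum_n(\gamma')^{-n}\pi_n$ is finite almost everywhere on $U$. Taking countably many $U$, $\Theta$ and $\gamma'$ completes the proof. ∎

*Remark 1.* Suppose the discounted model given to the planner in CPLUS has $D<1$. Add the counter, and draw the prices uniformly from $[-\eta,\eta]^d$. By Theorem 1 and Lemma 2, with probability one every sufficiently accurate planner follows a regular policy. For the original reward, this policy is within $2\eta/(1-\lambda)$ of optimal. So an arbitrarily small change of the reward secures the regularity hypothesis of [3].

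## 5 Models without Observations

For unobservable models, the counter can be dropped at the cost of excluding a null set of discount factors.

**Theorem 2.** *For every forgetful unobservable POMDP, almost every $(\lambda,c)\in(0,1)\times\mathbb R^A$ is locked.*

Here a window rule produces an ultimately periodic sequence of actions. Almost all transition matrices are positive, and hence forgetful by Lemma 1. For positive matrices, $B(w)$ depends continuously on the matrices, so locking is an open condition in all the data. Fubini's theorem now gives the following.

> For Lebesgue-almost every choice of transition matrices, rewards and discount factor, an unobservable MDP has a piecewise linear value function and an ultimately periodic optimal plan from every initial belief.

In place of rare returns, we use a standard estimate for power series.

**Lemma 7.** *For each $\lambda_1<1$ there are $C$ and $\kappa\in(0,1]$ with the following property. If $g(\lambda)=1+\sum_{i\ge1}g_i\lambda^i$ and all $|g_i|\le1$, then $\{\lambda\in[0,\lambda_1]:|g(\lambda)|\le\delta\}$ has measure at most $C\delta^\kappa$.*

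*Proof (of Theorem 2).* Identify $\Sigma$ with $A$. Let $m$ be Lebesgue measure on $\Theta=[0,\lambda_1]\times[-R,R]^A$, and enlarge the forgetting rate so that $\gamma\ge\lambda_1$. For each $u$ with $M_u\ne0$, fix $b_u\in B(u)$. The expected reward of playing a finite word $v$ from $b$ is
$$J_\theta(b,v)=\sum_{i=1}^{|v|}\lambda^{i-1}\,bM_{v_{<i}}\big(r_{v_i}+c(v_i)\mathbf 1\big).$$

*Step 1: two good continuations constrain the parameter.* There is a constant $C_1$ such that, for $|u|=n$,

$$|V_\theta(b_u)-J_\theta(b_u,v)|\le C_1\gamma^n \tag{4}$$

in each of the following cases:

- **(a)** $|v|=n$ and $uv$ is admissible at $\theta$;
- **(b)** $v$ is an optimal play from some $b\in B(u)$, continued for $n$ steps or until termination is certain.

In case (a), let $p_i$ be the probability of surviving the first $i$ letters of $v$ from $b_u$, and let $b^{(i)}$ be the resulting belief. The Bellman equation telescopes to
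$$V_\theta(b_u)-J_\theta(b_u,v)=\sum_{i=1}^n\lambda^{i-1}p_{i-1}\big(V_\theta(b^{(i-1)})-Q_\theta(b^{(i-1)},v_i)\big)+\lambda^np_nV_\theta(b^{(n)}),$$
where terms of probability zero are omitted. The set $B(uv_{<i})$ contains both $b^{(i-1)}$ and a belief at which $v_i$ is optimal. So each bracket lies between $0$ and $2KC\gamma^n$, and (4) follows.

In case (b), we have $|V_\theta(b)-J_\theta(b,v)|\le K\lambda^n$. Replacing $b$ by $b_u$ adds at most $2K\Delta(u)$.

For $|u|=n$ with $M_u\ne0$, and words $v,v'$ with different first letters, put
$$T(u,v,v')=\{\theta\in\Theta:|J_\theta(b_u,v)-J_\theta(b_u,v')|\le2C_1\gamma^n\}.$$
For all other triples, let this set be empty.

The difference inside the absolute value is affine in $c(v_1)$, and its slope is a series $g(\lambda)$ as in Lemma 7. The parameters with $|g(\lambda)|\le\gamma^{n/2}$ have measure at most $C\gamma^{\kappa n/2}$. For the remaining $\lambda$, and for fixed values of the other prices, $c(v_1)$ is confined to an interval of length $C\gamma^{n/2}$. Thus, with $\beta=\gamma^{\kappa/2}$,

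$$m(T(u,v,v'))\le C\beta^n. \tag{5}$$

*Step 2: there are few admissible words.* Apply Lemma 4 to $X_n=(A^n)^3$ and $q_n=\nu_n\otimes\nu_n\otimes\nu_n$, using (5). Fix $\theta$ outside the exceptional set, and let $\varepsilon>0$. We claim that, for some $k$, at most $e^{\varepsilon k}$ words of length $k$ are admissible at $\theta$.

Suppose not. Choose an admissible word of length $N$ uniformly at random, and let $\mu^N_k$ be the law of its factor of length $k$ at a uniformly random position. Cut the word into blocks of length $k$ at each of the $k$ possible offsets. Subadditivity and concavity of entropy give
$$k\varepsilon N\le N\,H(\mu_k^N)+2k^2\log|A|.$$
A diagonal limit as $N\to\infty$ yields a stationary measure $\mu$ with $h=h(\mu)\ge\varepsilon$, under which all factors are almost surely admissible.

Draw $u$ from $\mu_n$. Given $u$, draw two independent continuations $v,v'$ of length $n$ according to $\mu$. Each of the three words has law $\mu_n$, so by Lemma 5 the cross-entropy of the triple with respect to $q_n$ is $3nh+o(n)$. The entropy of the triple is
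$$2H(\mu_{2n})-H(\mu_n)=3nh+o(n).$$
Its relative entropy is therefore $o(n)$. By Lemma 4, the probability that $\theta\in T(u,v,v')$ tends to $0$.

On the other hand,
$$H(v_1\mid v_1')\ge H(v_1\mid u,v_1')=H(v_1\mid u)\ge h>0 .$$
By Fano's inequality, the probability that $v_1\ne v_1'$ is bounded away from $0$. On that event, $\theta\in T(u,v,v')$ by case (a). This contradiction proves the claim.

*Step 3: a union bound.* Choose $\varepsilon$ with $e^{3\varepsilon}\beta<1$, and take $\theta$ and $k$ as in Step 2. By (O2), there is a neighbourhood $U$ of $\theta$ in which no new word of length $k$ becomes admissible. Hence at most $|A|^ke^{\varepsilon j}$ words of length $j$ are admissible somewhere in $U$.

Let $\theta'\in U\cap\Theta$ be unlocked. For each $n$, it has an ambiguous admissible word $u$ of length $n$. Two different actions are optimal at beliefs in $B(u)$. Extend them to plays $v,v'$ as in case (b), so that $\theta'\in T(u,v,v')$.

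With their last letters removed, $v$ and $v'$ are admissible at $\theta'$. So at most $Cn^2e^{3\varepsilon n}$ triples occur as $\theta'$ ranges over $U$. By (5), the unlocked part of $U$ has measure at most $Cn^2e^{3\varepsilon n}\beta^n$, which tends to $0$. Countably many such $U$ and $\Theta$ cover almost all parameters. ∎

**Beyond Unobservable Models.** Call an observation $z$ *resetting* if there is a belief $b_z$ such that all rows of all matrices $M_{a,z}$ are multiples of $b_z$. In models of perfect inspection, paid measurement or packet loss, the agent either learns the state or learns nothing new. All observations but one are then resetting.

**Corollary 1.** *Let $\mathcal P$ be forgetful, with all observations but one resetting. For almost every $(\lambda,c)$, there is an optimal FSC from every initial belief.*

## 6 Sharpness

**Theorem 3.**

1. *In Example 1 with $\lambda<2/3$, returns are rare, and the prices with no optimal FSC have Hausdorff dimension exactly $d-1+D$. For $\tau=1/2$, where $D=1$, they have positive Lebesgue measure.*
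2. *For each $\lambda_1<1$, there is a nonempty open set of non-terminating POMDPs with two states, two actions and two observations in which, for almost every model and almost every $\lambda<\lambda_1$, no FSC is optimal (with $c=0$).*
3. *There is a forgetful unobservable POMDP that, for $\lambda=(\sqrt5-1)/2$, has no optimal FSC for any $c$ with $\|c\|_\infty\le1$.*

Part 3 shows that the rare-returns hypothesis cannot be removed from Theorem 1, and that Theorem 2 must allow exceptional discount factors.

*Proof.* *Part 1.* Here $\rho=\lambda/(2(1-\lambda))<1$ and $d=4$. Let $X$ be the set of beliefs reached by nonempty histories that end in observation $1$. Its closure contains
$$\mathcal C=\Big\{(1-\tau)\Big(1+\sum_{i\ge1}z_i\tau^i\Big):z_i\in\{0,1\}\Big\}.$$
This self-similar set has dimension $D$, and it equals $[1/2,1]$ when $\tau=1/2$.

Actions do not affect the dynamics. So, after observation $1$, an optimal policy plays $1$ if $x>y$ and $0$ if $x<y$, where $y=c(1,0)-c(1,1)$.

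Suppose one FSC is optimal for two price vectors with thresholds $y<y'$. Then the interval $(y,y')$ misses $X$, and hence misses $\mathcal C$. Each FSC thus serves at most two values $y\in\mathcal C$. There are countably many FSCs, so all but countably many $y\in\mathcal C$ admit none, whatever the other three coordinates are. This gives dimension at least $3+D$, and positive measure for $\tau=1/2$. For $D<1$, Theorem 1 gives the matching upper bound.

*Part 2.* Write the probability of state $1$ as $1/2+y$. In the base model, the observation $z\in\{-1,1\}$ is a fair coin. Under both actions, the next state is $1$ with probability $0.95+0.04z$ from state $1$, and $0.05+0.04z$ from state $0$. The belief map is
$$y\mapsto0.9y+0.04z.$$
Action $1$ earns $y$ in expectation and action $0$ earns nothing, so $Q(y,1)-Q(y,0)=y$.

Take a neighbourhood of this model in which:

- every belief map is $0.95$-Lipschitz and within $10^{-4}$ of the corresponding base map;
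- $|Q(y,1)-Q(y,0)-y|\le0.01$ for all $y$ and all $\lambda\le\lambda_1$.

When $|y|>0.01$, the sign of $y$ determines the optimal action.

We first show that the beliefs reached by any optimal policy are dense in $I=[-0.3,0.3]$. Each $y\in I$ has a preimage under a base map with absolute value in $[0.04,0.29]$. Indeed, use $(y-0.04)/0.9$ on $[0.1,0.3]$, use $(y+0.04)/0.9$ on $[0,0.1]$, and argue symmetrically for $y<0$. In the perturbed model, $y$ therefore has a preimage $y'$ with $0.03\le|y'|\le0.3$, under the action that is optimal at $y'$. Iterating gives arbitrarily long trajectories of this kind that end at $y$.

Feed the observations of such a trajectory to the optimal policy, starting from $b_0$. The distance $e_j$ between the two trajectories satisfies $e_{j+1}\le0.95e_j+2\cdot10^{-4}$. After a bounded number of steps, $e_j<0.02$. From then on the actions agree, so $e_{j+1}\le0.95e_j$. This proves density.

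Now fix the transition matrices, and an FSC that is optimal for some discount factor and reward under consideration. For each pair $q$ of a node and a current observation, let $X_q$ be the closure of the set of beliefs with which $q$ is reached. These finitely many closed sets cover $I$, and they depend on neither $\lambda$ nor $r$.

The FSC plays different actions near the two ends of $I$. Since $I$ is connected, we can fix $q,q'$ with different actions and a belief $b^*\in X_q\cap X_{q'}$. Whenever the FSC is optimal, its values from $(q,b^*)$ and from $(q',b^*)$ both equal $V(b^*)$.

The difference of these two values is affine in $r$. Adding a constant to the reward of the action played at $q$ changes it with a slope $g(\lambda)$ as in Lemma 7. The difference therefore vanishes only on a null set of pairs $(\lambda,r)$. Take the union over the countably many FSCs, and apply Fubini's theorem.

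Part 3 is proved in Appendix C. ∎

## 7 Conclusion and Future Work

We have shown that the regularity assumed by learning-based synthesis is typical when the belief forgets faster than the observations branch. In that regime an arbitrarily small random change of the rewards, after adding a counter if necessary, makes the POMDP exactly solvable by an FSC. The number of actions plays no role in the threshold. From dimension one onwards, finite memory can fail on a set of positive measure, although a window of bounded expected length still typically determines the optimal action.

Two questions remain open. First, we do not know whether rare returns can be replaced by an almost-every-$\lambda$ condition for all POMDPs with $D<1$, as they can in Section 5. Second, our use of universal codes and compactness gives no explicit bound on the window length. Such a bound would yield a smoothed complexity estimate for exact POMDP planning.

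## References

1. Birkhoff, G.: Extensions of Jentzsch's theorem. Trans. AMS 85 (1957)
2. Bochi, J., Zhang, Y.: Ergodic optimization of prevalent super-continuous functions. IMRN (2016)
3. Chakraborty, D., Majumdar, A., Mathew, P., Mukherjee, S., Raskin, J.-F.: Synthesizing POMDP policies: Sampling meets model-checking via learning. arXiv:2605.14440 (2026)
4. Chatterjee, K., Saona, R., Ziliotto, B.: The complexity of POMDPs with long-run average objectives. arXiv:1904.13360 (2019)
5. Chazelle, B.: Diffusive influence systems. SIAM J. Comput. 44 (2015)
6. Contreras, G.: Ground states are generically a periodic orbit. Invent. Math. 205 (2016)
7. Cover, T., Thomas, J.: Elements of Information Theory, 2nd edn. Wiley (2006)
8. Davisson, L.: Universal noiseless coding. IEEE Trans. Inf. Theory 19 (1973)
9. Gaivão, J.P., Pires, B.: Multi-dimensional piecewise contractions are asymptotically periodic. Preprint (2024)
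10. Golowich, N., Moitra, A., Rohatgi, D.: Planning and learning in partially observable systems via filter stability. STOC (2023)
11. Hansen, E.: Solving POMDPs by searching in policy space. UAI (1998)
12. Hunt, B., Ott, E.: Optimal periodic orbits of chaotic systems. Phys. Rev. Lett. 76 (1996)
13. Kaelbling, L., Littman, M., Cassandra, A.: Planning and acting in partially observable stochastic domains. Artif. Intell. 101 (1998)
14. Kara, A., Yüksel, S.: Near optimality of finite memory feedback policies in partially observed Markov decision processes. JMLR 23 (2022)
15. Kutay, E., Eryilmaz, A., Shroff, N.: Finite-memory control of POMDPs: Fundamental limits and efficient design. arXiv:2611.03414 (2026)
16. Madani, O., Hanks, S., Condon, A.: On the undecidability of probabilistic planning and related stochastic optimization problems. Artif. Intell. 147 (2003)
17. Mattila, P.: Geometry of Sets and Measures in Euclidean Spaces. Cambridge University Press (1995)
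18. Mulmuley, K., Vazirani, U., Vazirani, V.: Matching is as easy as matrix inversion. Combinatorica 7 (1987)
19. Nogueira, A., Pires, B., Rosales, R.: Asymptotically periodic piecewise contractions of the interval. Nonlinearity 27 (2014)
20. Rabin, M.: Probabilistic automata. Information and Control 6 (1963)
21. Rote, G.: Probabilistic finite automaton emptiness is undecidable. arXiv:2405.03035 (2024)
22. Sondik, E.: The optimal control of partially observable Markov processes over the infinite horizon: Discounted costs. Oper. Res. 26 (1978)
23. Turakainen, P.: Generalized automata and stochastic languages. Proc. AMS 21 (1969)

## A Missing Proofs from Sections 2 and 3

*Proof (of Lemma 1).* We use the following facts about Hilbert's projective metric [1]. It dominates the $\ell_1$ distance between beliefs, and nonnegative matrices do not expand it. A positive matrix has an image of finite diameter, and contracts the metric by its Birkhoff coefficient. This coefficient is less than $1$, is continuous in the matrix, and vanishes for matrices of rank one.

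These facts give $\Delta(w)\le C\tau^{|w|-1}$, which is the first claim. For the second, each product $P_aE_{a,z}P_{a'}$ tends to a positive matrix of rank one as $\varepsilon\to0$. A word of length $n$ contains $\lfloor n/2\rfloor$ disjoint products of this form, so the forgetting rate tends to $0$. ∎

*Proof (of Proposition 1).* We first describe the embedding. Let
$$f(a_1\cdots a_j)=\iota\,N_{a_1}\cdots N_{a_{j-1}}\,\xi_{a_j}$$
be computed by a weighted automaton of dimension $e$ over $\mathbb Q$. Take $e+1$ states. Let $\bar b$ be the uniform belief, and identify $\mathbb Q^e$ with the row vectors $x$ whose entries sum to zero. Define
$$\bar bM_a=\bar b,\quad xM_a=\delta\,xN_a,\quad \bar b\,r_a=0,\quad x\,r_a=x\,\xi_a,\quad b_0=\bar b+\delta\iota .$$
For a small rational $\delta\in(0,1/2)$, the $M_a$ are positive stochastic matrices and $b_0$ is a belief. The expected reward of the $j$-th action is $\delta^jf(a_1\cdots a_j)$.

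It is undecidable whether a rational probabilistic automaton over an alphabet $\Gamma$ accepts some word $w$ with probability $p(w)>1/2$; see [21]. For a suitable even integer $N$, the function $k(w)=N^{|w|+1}(p(w)-1/2)$ is integer-valued. Let $\cos\omega=3/5$, so that $\omega/\pi$ is irrational, and let $A=\Gamma\cup\{\#,+\}$. For $w\in\Gamma^*$ and $v\in A^*$, put
$$f(w\#)=2k(w)-1,\qquad f(w\#v{+})=\cos\big((|v|+1)\omega\big).$$
Let $f$ vanish on all other words. By the closure properties of rational series, $f$ is computed by a weighted automaton over $\mathbb Q$. Embed it as above, with $c=0$.

After a prefix $w\#$, all later rewards together have absolute value at most $\sum_{j\ge1}(\lambda\delta)^j<1$ times the weight of that step. Since $|2k(w)-1|\ge1$, such a plan has positive value if $p(w)>1/2$ and negative value otherwise. Every other plan has value $0$.

If no word is accepted, a constant plan is optimal. Otherwise, every optimal plan begins with some $w\#$, and plays $+$ at the $j$-th subsequent step exactly when $\cos(j\omega)>0$. This cosine takes both signs on every arithmetic progression, so the plan is not ultimately periodic. ∎

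*Proof (of Lemma 2).* Openness follows from (O2), applied to the finitely many words of length at most $L$.

For an admissible $u\in\Sigma^L$, let $\varphi(u)$ be the unique element of $\mathrm{Opt}_\theta(u)$. Define $\varphi$ arbitrarily elsewhere. If only optimal actions have been played, the last $L$ letters form an admissible word $u$, and the belief lies in $B(u)$. So $\varphi(u)$ is the only optimal action. There are finitely many policies that follow $\varphi$ after the first $L$ steps. Each is an FSC, and its value is linear in the initial belief. This proves item 1.

For each admissible $u\in\Sigma^L$, compactness gives a positive lower bound on $V-Q$ over $B(u)$ for all actions other than $\varphi(u)$. Choose $\zeta$ below all these bounds, and below all positive values of $V-Q$ at the finitely many histories of length less than $L$. By induction on time, a policy as in item 2 plays only optimal actions.

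For the algorithm, note that $a\notin\mathrm{Opt}_\theta(w)$ exactly when $M_w=0$ or
$$\max_{b\in B(w)}\big(Q_\theta(z,b,a)-V_\theta(z,b)\big)<0 .$$
This maximum can be computed to any precision by finite-horizon dynamic programming on a net of the polytope $B(w)$. At stage $j$, compute it to precision $1/j$ for all nonempty words of length at most $j$, and discard the actions for which it is certainly negative. This produces supersets of the sets $\mathrm{Opt}_\theta(w)$, and each superset is eventually exact.

Stop when Definition 4, evaluated with these supersets, holds for some $L\le j$. This happens if and only if $\theta$ is locked, and it identifies $\varphi$ on all admissible words of length $L$. Finally, evaluate the finitely many FSCs from item 1 by solving rational linear systems, and return the best one. ∎

## B Missing Proofs from Sections 4 and 5

*Proof (of Lemma 5).* Enumerate the pairs $(k_j,q_j)$, $j\ge1$, where $q_j$ is a positive rational distribution on $\Sigma^{k_j}$. Let $q_j^{(n)}$ be the law of the first $n$ letters of a concatenation of independent blocks drawn from $q_j$. Put $\nu_n=\sum_j2^{-j}q_j^{(n)}$. For every $j$,
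$$-\sum_w\mu_n(w)\log\nu_n(w)\le j\log2-\lceil n/k_j\rceil\sum_u\mu_{k_j}(u)\log q_j(u).$$
Taking $k_j$ large and $q_j$ close to $\mu_{k_j}$ gives the upper bound $nh(\mu)+o(n)$. The lower bound holds because the left side is at least $H(\mu_n)$. ∎

*Proof (of Lemma 7).* Fix $\lambda_1<\lambda_2<\lambda_3<1$. We have $g(0)=1$ and $|g(x)|\le1/(1-|x|)$ on the complex unit disc. Jensen's formula at radius $\lambda_3$ bounds the number of zeros $x_j$ with $|x_j|<\lambda_2$ by an integer $N\ge1$ that does not depend on $g$.

Divide $g$ by the Blaschke factors $\lambda_2(x-x_j)/(\lambda_2^2-\bar x_jx)$. On $|x|<\lambda_2$, the quotient has no zeros and is bounded by $1/(1-\lambda_2)$. It has modulus at least $1$ at the origin. By Harnack's inequality, its modulus on $|x|\le\lambda_1$ is at least a constant $c_0>0$.

On that disc, the $j$-th Blaschke factor has modulus at least $|x-x_j|/2$. So, for $\delta<c_0$, every point with $|g|\le\delta$ is within $2(\delta/c_0)^{1/N}$ of some $x_j$. Take $\kappa=1/N$. ∎

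*Proof (of Corollary 1).* Let $\bot$ be the remaining observation, and let $c_\bot=c(\bot,\cdot)$. For $y\in\mathbb R^{Z\setminus\{\bot\}}$, let $\mathcal P_y$ be the unobservable model with matrices $M_{a,\bot}$ and rewards
$$r_a+\sum_{z\ne\bot}y_zM_{a,z}\mathbf 1 .$$
This model is forgetful. The triples $(\lambda,c_\bot,y)$ at which it is unlocked form a closed set, which is null by Theorem 2 and Fubini's theorem.

Given $\theta$, put $y_z(\theta)=\lambda V_\theta(z,b_z)$. Then $V_\theta(\bot,\cdot)$ satisfies the Bellman equation of $\mathcal P_{y(\theta)}$, and so it is the value function of that model. If $\mathcal P_{y(\theta)}$ is locked, the following FSC is optimal. Initially and after each reset, it plays an optimal action. It then follows an ultimately periodic optimal plan of $\mathcal P_{y(\theta)}$ until the next reset.

It remains to show that the closed set of $\theta$ for which $\mathcal P_{y(\theta)}$ is unlocked is null. For almost every $(\lambda,c_\bot)$, the set $Y$ of unlocked $y$ is null. Fix such a pair, an action $a_0$, and all differences $c(z,a)-c(z,a_0)$. The Bellman equation at $(z,b_z)$ takes the form
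$$c(z,a_0)=y_z/\lambda-\Psi_z(y).$$
Here $\Psi_z(y)$ is the best expected reward from $b_z$ up to the next reset, with terminal payoffs $y/\lambda$ and with $c(z,a_0)$ subtracted. It is Lipschitz in $y$ and depends on no other free variable.

The exceptional vectors $(c(z,a_0))_{z\ne\bot}$ thus lie in a Lipschitz image of $Y$ in a space of the same dimension, which is null. Fubini's theorem completes the proof. ∎

## C Missing Proof from Section 6

*Proof (of Theorem 3, part 3).* Let $A=\{\#,0,1\}$. The state has two components.

The first stores the last three actions, and initially holds $011$. This suffices to charge a penalty for the first action that departs from a concatenation of the blocks $\#011$ and $\#100$. Conforming sequences incur no penalty.

The second is the embedding from Appendix A for the series that equals $\cos(j\omega)$ if the $j$-th action is $1$, and $0$ otherwise.

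The product is forgetful, because the first component is known after three steps and the second has positive matrices. Take the penalty larger than $4/(1-\lambda)$. For $\|c\|_\infty\le1$, all other expected rewards lie in $[-2,2]$ per step, so every optimal plan is a concatenation of the two blocks.

Since $\lambda+\lambda^2=1$, both blocks have the same discounted price for every $c$. Consider a block whose second letter is played at step $j$, and put $x=\lambda\delta e^{i\omega}$. The advantage of $\#100$ over $\#011$ is
$$\lambda^{-1}\,\mathrm{Re}\big(x^j(1-x-x^2)\big),$$
regardless of the other blocks. Since $|x|<1/2$, the factor $1-x-x^2$ is nonzero. Since $\omega/\pi$ is irrational, the advantage takes both signs on every arithmetic progression of $j$. Hence no optimal plan is ultimately periodic. ∎
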